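# An Optimal Power Flow Characterization of Need-Based, Deadline-Aware Electric Vehicle Charging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a distribution grid in which electric vehicles (EVs) share power through a greedy rule that may use deadlines and battery levels. We call a rule *need-based* if extra energy in a battery never raises that EV's priority or power limits. This covers utility-based versions of earliest deadline first and least laxity first, and it allows discharging. Assume Poisson arrivals, finite mean parking times, a convex capacity set, and bounded powers and marginal utilities. We show that every need-based rule maximizes, up to an explicit error, a concave function of the energy that EVs hold at departure. The function is determined by the rule, and its maximum is given by a convex optimal power flow problem. The bound holds in the stochastic system itself, for parking lots of any size, and the relative error is $O(n^{-1/2})$ in a system of scale $n$. We also give a rule that is not need-based and delivers an arbitrarily small fraction of the predicted energy.

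## I. Introduction

When many EVs charge on the same feeder, voltage limits force the operator to ration power. The obvious information to use is how much energy each vehicle still needs and how soon it will leave. Rules such as earliest deadline first (EDF) and least laxity first (LLF) do this, and they are standard benchmarks for charging facilities [5]. This paper asks what such rules deliver in the long run on a network.

Carvalho et al. [4] modeled EV charging as a bandwidth-sharing network. Aveklouris, Vlasiou and Zwart [1] added parking times and finite lots. They showed that the invariant point of the resulting fluid model solves an optimal power flow (OPF) problem, and they proved the fluid limit in [2]. Their utilities depend on the charging rate, and not on the remaining time or energy. They name this as a limitation, and they list discharging as an open direction. Their convergence result, like that of Remerova, Reed and Zwart [3], also requires that an arrival never increases another customer's rate.

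For a single station, more is known. Zeballos, Ferragut and Paganini [6] computed fluid equilibria for EDF, LLF and a laxity-ratio rule. Goldsztajn, Paganini and Ferragut [7] derive measure-valued fluid limits for queues with partial service. The recent paper [8] designs asymptotically optimal policies for a logarithmic utility at departure, by coupling the station with a system run at a fixed cutoff. We know of no counterpart for deadline-aware rules on a network, where several constraints interact and each station has its own cutoff.

We obtain such a result for all need-based rules on all convex capacity sets, under the assumptions listed in the abstract. Each rule has an associated OPF problem. Theorems 1 and 2 bound the distance between that problem and the long-run behavior of the stochastic network, without passing through a fluid limit. Theorem 3 gives global stability of the fluid model when parking times have a finite second moment. Theorem 4 treats EDF and LLF with strict priorities and a common cutoff. Proposition 2 shows that the need-based property cannot simply be dropped.

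The proofs rest on one inequality for a single vehicle, which compares an arbitrary price path with all constant prices at once. It is a dynamic relative of Waugh's observation that consumers gain from price fluctuations [9], although here the vehicle does not optimize over time. Its use follows the pattern of passivity arguments in flow control [10], [11] and of primal-dual arguments in online allocation [12]. Comparison with a fixed cutoff also appears in [8].

Section II presents the model and Section III the main theorems. Section IV works out specific rules, and Section V gives exponential bounds for a line. All longer proofs are in the Appendix.

## II. Model description

We write $x^\pm=\max\{\pm x,0\}$, and $|A|$ for the Lebesgue measure of a set of times.

### A. Network and infrastructure

There are $I$ stations, and station $i$ has $K_i\in\{1,2,\dots,\infty\}$ spaces with a charger. The vector $\Lambda$ of station loads must lie in a closed convex set $\mathcal C\subset\mathbb R^I$ whose interior contains $0$. Let
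$$\sigma(q)=\sup_{\Lambda\in\mathcal C}q\cdot\Lambda .$$
This function is nonnegative and has bounded sublevel sets. We call $\mathcal C$ *down-closed* if lowering a load preserves feasibility.

### B. Stochastic model for EVs

Arrivals at the stations are independent Poisson processes with rates $\lambda_i>0$. An EV that finds its lot full is lost. Each EV has an independent mark, whose law depends on the station. The mark contains the parking time $D$, with $0<\mathbb E_iD<\infty$, and any other data, such as a charging requirement $B$. An admitted EV stays for time $D$, whatever it receives.

Each lot is therefore an Erlang loss system that does not depend on the charging rule. We use its classical stationary law [13]. The occupancies $N_i$ are independent Poisson$(\lambda_i\mathbb E_iD)$ variables conditioned to be at most $K_i$. Given these, the parked EVs are independent, with marks biased by $D$ and ages uniform on $[0,D]$.

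Let $\gamma_i$ be the admission rate. Put $\bar N_i=\mathbb EN_i=\gamma_i\mathbb E_iD$, $N=\sum_iN_i$ and $\bar N=\sum_i\bar N_i$.

### C. Charging control rule

The state of an EV is its age $a$ and the net energy $y$ received since arrival. Its power $p=dy/da$ must lie in $[\underline c(a,y),\overline c(a,y)]$, where
$$-c\le \underline c(a,y)\le0\le \overline c(a,y)\le c$$
for a constant $c$. We call the EV *charge-only* if $\underline c=0$.

A rule gives each EV a marginal utility, or *bid*, $b(a,y,p)\in[0,1]$ that is nonincreasing in $p$. Limits and bids may depend measurably on the mark. At each instant the powers solve
$$\max\ \sum_k\int_0^{p_k}b_k(a_k,y_k,r)\,dr\quad\text{subject to the limits and }\Lambda\in\mathcal C, \tag{1}$$
where $k$ runs over the parked EVs. We write $i(k)$ for the station of EV $k$.

**Definition 1.** A rule is *need-based* if $b$, $\underline c$ and $\overline c$ are nonincreasing in $y$.

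The dependence on age and deadline is unrestricted.

Zero power is feasible and interior to $\mathcal C$, so (1) has a multiplier $q\in\mathbb R^I$, which we call the price vector. It satisfies $q\cdot\Lambda=\sigma(q)$, and each EV *responds* to its station's price. That is, $p_k$ maximizes $\int_0^p b_k\,dr-q_{i(k)}p$ within its limits. Comparison with $p=0$ gives $q_{i(k)}p_k\le c$, and hence
$$\sigma(q)\le cN. \tag{2}$$

We assume that absolutely continuous trajectories exist, both for the network and for a single EV facing a constant price, with measurable choices of prices and paths. Uniqueness is not needed, and our results hold for every choice.

The assumption holds if limits and bids are continuous in $y$, except that the limit of a charge-only EV may drop to zero at $y=B$. Indeed, between arrivals, departures and completions, (1) is then a differential inclusion with a bounded, convex-valued, upper semicontinuous right-hand side [14].

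### D. Load flow models

Consider a radial grid in which the line into node $j$ has resistance $R_j>0$ and reactance $X_j\ge0$. The AC branch flow equations [15] are
$$P_j=\Lambda_j+\sum_{l\text{ child of }j}(P_l+R_l\ell_l),\qquad Q_j=\sum_{l\text{ child of }j}(Q_l+X_l\ell_l),$$
$$W_j=W_{\mathrm{parent}(j)}-2(R_jP_j+X_jQ_j)-(R_j^2+X_j^2)\ell_j,\qquad \ell_j=\frac{P_j^2+Q_j^2}{W_j}.$$
Here $W_j$ and $\ell_j$ are squared voltage and current magnitudes. We require $W_j\ge\underline W$, where $0<\underline W<W_0$.

For $\Lambda\ge0$, the expression for $\ell_j$ is convex and nondecreasing in $(\Lambda,\ell)$. Replacing its equality by "$\ge$" thus gives a compact convex set. This relaxation is exact (compare [16]): iterating from $\ell=0$ converges to a solution with smaller currents and higher voltages. The feasible loads, together with all smaller vectors, form a down-closed capacity set for charge-only EVs.

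In the linearized Distflow model, $W_l=W_0-2\sum_iR_{li}\Lambda_i$, where $R_{li}$ is the resistance shared by the paths from the feeder to $l$ and to $i$. Two-sided voltage limits then give a polyhedron, and discharging is allowed. Station limits can be added to either model.

## III. The OPF approximation

### A. The objective of a rule

Let $y^\theta$ be the path of an EV that faces the constant price $\theta$. Let $p^\theta$ be its power and $e(\theta)=y^\theta(D)$ its energy at departure. For a need-based rule, $e$ is nonincreasing, and it is constant on $(-\infty,0)$ and on $(1,\infty)$; see the Appendix. Define
$$U(x)=\int_0^1\min\{x,e(\theta)\}\,d\theta,\qquad g_i(\theta)=\gamma_i\mathbb E_i\,e(\theta),\qquad G_i(x)=\int_0^1\min\{x,g_i(\theta)\}\,d\theta .$$
The function $U$ is concave. Its slope at $x$ is the constant price at which this EV would leave with energy $x$.

The OPF problem of the rule is
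$$V^*=\max\Big\{\sum_iG_i(\Lambda_i):\ \Lambda\in\mathcal C,\ g_i(\infty)\le\Lambda_i\le g_i(-\infty)\Big\}. \tag{3}$$
Its dual is $V^*=\min_q\Psi(q)$, where
$$\Psi(q)=\sigma(q)+\sum_i\int_{q_i}^1g_i(\theta)\,d\theta$$
and integrals are oriented. Fix optimizers $\Lambda^*$ and $q^*$.

**Proposition 1 (Surplus inequality).** *Under a need-based rule, an EV that responds to a bounded measurable price path $q(\cdot)$ satisfies*
$$U(y(D))-\int_0^Dq(a)p(a)\,da\ \ge\ \int_0^D\!\!\int_{q(a)}^1p^\theta(a)\,d\theta\,da. \tag{4}$$

The left side depends on the price history through the battery level. On the right, the integrand at age $a$ involves only the current price. This removes the memory from the problem.

### B. The stochastic network

For a stationary set of parked EVs, define
$$\hat\Psi(q)=\sigma(q)+\sum_k\int_{q_{i(k)}}^1p_k^\theta(a_k)\,d\theta,\qquad \Gamma=V^*-\mathbb E\inf_q\hat\Psi(q).$$
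Since $\mathbb E\hat\Psi=\Psi$, the number $\Gamma\ge0$ is the sampling error of a static optimization problem.

Below, $Y_k$ is the energy with which EV $k$ actually leaves, and $\sum_k^T$ is the sum over departures up to time $T$.

**Theorem 1 (Long-run performance).** *Let the rule be need-based. The following hold almost surely, from any finite initial population.*

*(i) We have*
$$V^*-\Gamma\le\liminf_{T\to\infty}\frac1T\sum\nolimits_k^TU_k(Y_k)\le\limsup_{T\to\infty}\frac1T\sum\nolimits_k^TU_k(Y_k)\le V^* .$$
*The last inequality holds for every feasible charging schedule, including schedules that know the future.*

*(ii) For every $q\in\mathbb R^I$ and $\eta>0$,*
$$\limsup_{T\to\infty}\frac1T\sum\nolimits_k^T\big|Y_k-e_k(q_{i(k)})\big|\le\frac{\Psi(q)-V^*+\Gamma}{\eta}+\sum_i\big[g_i(q_i-\eta)-g_i(q_i+\eta)\big].$$

With $q=q^*$, part (ii) says that the OPF prices predict what individual vehicles receive.

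**Theorem 2 (Size of the error).** *Let the rule be need-based.*

*(i) Suppose that $\mathcal C$ contains $\{\Lambda:|\alpha_l\cdot\Lambda|\le1,\ l=1,\dots,m\}$. Put $\epsilon=c\max_{l,i}|\alpha_{li}|$ and $v=c^2\max_l\sum_i\bar N_i\alpha_{li}^2$. Then*
$$\frac{\Gamma}{c\bar N}\le\frac1{\sqrt{\bar N}}+16\sqrt{v\log 2m}+8\epsilon\log2m .$$

*(ii) Suppose that all EVs are charge-only, $\mathcal C$ is down-closed and every $\bar N_i\ge1$. If some $\kappa>0$ satisfies $|g_i(\theta)-\Lambda_i^*|\ge\kappa c\bar N_i|\theta-q_i^*|$ for all $i$ and $\theta\in[0,1]$, then $\Gamma\le2cI/\kappa$.*

The bound in (i) is the same for all need-based rules, and it does not require large stations. For linearized voltage constraints, $m=I$ and $\epsilon$ is the largest share of the voltage margin that one EV can use. Also $v\le\epsilon\omega$, where $\omega$ is the largest mean share used when all parked EVs draw power $c$. So the relative error vanishes as $\bar N\to\infty$ and $\epsilon\log 2I\to0$ with $\omega$ bounded, even with one charger per node.

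The scaling of [1] replaces $\lambda_i,K_i,\mathcal C$ by $n\lambda_i,nK_i,n\mathcal C$. The admission rate divided by $n$ then tends to $\min\{\lambda_i,K_i/\mathbb E_iD\}$. In statements about this limit, $g_i$ and $q^*$ refer to these limiting rates and to $\mathcal C$.

**Corollary 1.** *Consider a need-based rule under this scaling.*

*(a) We have $\Gamma=O(\sqrt n)$.*

*(b) If each $g_i$ is continuous at $q_i^*$, the long-run mean of $|Y_k-e_k(q^*_{i(k)})|$ per vehicle tends to zero.*

*(c) Suppose that EVs are charge-only, $\mathcal C$ is down-closed, all $K_i=\infty$, and each $g_i$ has a nonzero derivative at $q_i^*\in(0,1)$. Then $\Gamma=O(1)$, and the mean in (b) is $O(n^{-1/2})$.*

### C. The fluid model

**Definition 2.** In the *fluid model*, a continuum of EVs is admitted at the constant rates $\gamma_i$. The initial population has finite mass, arbitrary states and finite total remaining parking time. A *solution* consists of measurable prices $q(t)$ and jointly measurable paths such that every EV responds to its price, and such that $\Lambda(t)\in\mathcal C$ and $q(t)\cdot\Lambda(t)=\sigma(q(t))$ for almost every $t$.

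**Theorem 3 (Global stability).** *Let the rule be need-based and let $\mathbb E_iD^2<\infty$ for all $i$. Every fluid solution satisfies*
$$\int_0^\infty\Big(\big[\Psi(q(t))-V^*\big]+\big[\sigma(q^*)-q^*\cdot\Lambda(t)\big]\Big)dt<\infty .$$
*Suppose also that $g_i$ is continuous at $q_i$ for every minimizer $q$ of $\Psi$. Then, for almost every mark, the departure energy of the EV admitted to station $i$ at time $s$ converges to $e(q_i^*)$ as $s\to\infty$.*

Both brackets are nonnegative. In particular, prices spend only a finite total time outside any neighborhood of the optimal set.

## IV. Case study: deadline-aware rules

### A. What the classical rules maximize

Take charge-only EVs with $\overline c=c\mathbf 1\{y<B\}$. Let $f$ be a decreasing bijection from $\mathbb R$ onto $(0,1)$, and write $\tau=f^{-1}(\theta)$. The following rules are need-based. The last column applies for $0<x<\min\{B,cD\}$.

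| Rule | Bid | $e(\theta)$ | $U'(x)$ |
|---|---|---|---|
| EDF | $f(D-a)$ | $\min\{B,cD,c\tau^+\}$ | $f(x/c)$ |
| LLF | $f\big(D-a-\frac{B-y}{c}\big)$ | $\min\{B,cD,(B+c\tau)^+\}$ | $f\big(\frac{x-B}{c}\big)$ |
| Least laxity ratio | $f\big(\frac{c(D-a)}{B-y}\big)$, and $0$ if $y\ge B$ | $\min\{B,cD,B\tau^+\}$ | $f(x/B)$ |
| Least energy first | $f(y/c)$ | $\min\{B,cD,c\tau^+\}$ | $f(x/c)$ |

For example, under EDF or LLF at a constant price, an EV waits until its bid reaches $\theta$. It then charges at full power until it finishes or leaves. The first three formulas for $e$ agree with the single-station equilibria of [6].

Each $e$ is continuous, so Corollary 1(b) applies on every convex capacity set. In the limit, EDF maximizes a concave function of delivered energy, and LLF minimizes a convex cost of unmet demand. EDF also gives each EV asymptotically the same energy as least energy first, which never looks at a deadline. For single-station fluid equilibria, this equivalence is to our knowledge due to Ferragut, Goldsztajn and Paganini.

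Conversely, let $V$ be a concave, continuously differentiable objective with $0\le V'\le1$, possibly depending on the mark. The bid $V'(y)$ gives $U=V-V(0)$ on the reachable range. This rule is therefore within $\Gamma$ of the best schedule for $V$, without knowing the arrival rates.

**Remark 1.** The rules of [1] have bids $u'(p)$, which give $U(x)=Du(x/D)$ up to a constant. This is the objective found there. These bids are unbounded, but for finite lots and down-closed $\mathcal C$ they can be truncated.

To see this, let $K=\sum_iK_i$, choose $p_0>0$ with $2p_0(K_1,\dots,K_I)\in\mathcal C$, and let $\beta$ be the largest bid at power $p_0$. Splitting EVs according to whether $p_k\le p_0$ gives $\sigma(q)\le\sigma(q)/2+Kc\beta$. Hence $q_i\le Kc\beta/(p_0K_i)$, a bound that does not change under scaling. Truncating above it and normalizing preserves every trajectory.

### B. Strict priorities

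Problem (1) weighs urgency against location. A common alternative serves EVs in decreasing order of bid, with equal power for ties, until the load reaches the boundary of $\mathcal C$. All EVs then respond to one cutoff $h(t)\in[0,1)$, and $h(t)>0$ only when the load is on the boundary. With linearized voltage-drop constraints and a single line leaving the feeder, no further EV can be served at that point.

**Theorem 4.** *Consider EDF or LLF with strict priorities and a down-closed $\mathcal C$, under the scaling of Corollary 1. Write $g(x)=(g_1(x),\dots,g_I(x))$. Suppose that there is $h^*\ge0$ such that $g(x)$ is interior to $\mathcal C$ for $x>h^*$ and outside $\mathcal C$ for $0<x<h^*$. Then the long-run mean of $|Y_k-e_k(h^*)|$ per vehicle tends to zero as $n\to\infty$.*

### C. A rule for which the approximation fails

The next example is a stylized battery that must be preheated. There is one station, with capacity $n$, arrival rate $2n$ and $K=\infty$. Fix $L>4$ and let $D=L+1$. EVs are charge-only, and:

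- for $a<L$, the limit is $L^{-2}$ and the bid is $1/2$;
- for $a\ge L$, the limit is $\mathbf 1\{y\ge1/L\}$ and the bid is $1$.

EVs with equal bids and limits receive equal power. The rule fails to be need-based only because the second limit increases with $y$. Here $e(\theta)=1+1/L$ for $\theta<1/2$ and $e(\theta)=0$ for $\theta>1/2$, so $U(x)=x/2$.

**Proposition 2.** *In this example, problem (3) gives $\Lambda^*=n$. The long-run average load of the stochastic system is at most $(4/L+o(1))n$ as $n\to\infty$.*

Each burst of charging interrupts all preheating, after which the line is nearly idle for a long time.

## V. Exponential bounds for the linearized Distflow model on a line

For charge-only EVs on a line with voltage constraints only, we may take
$$\mathcal C=\Big\{\Lambda:\sum_i\bar R_i\Lambda_i\le\delta\Big\},$$
where $\bar R_i=R_{ii}$ and $\delta=(W_0-\underline W)/2$. Prices have the form $q_i(t)=h(t)\bar R_i$ with $h(t)\ge0$. Put
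$$\mu(x)=\sum_i\bar R_ig_i(x\bar R_i),\qquad s^2=c^2\sum_i\bar N_i\bar R_i^2 .$$

**Proposition 3.** *Let the rule be need-based, let $x>0$ be a continuity point of $\mu$, and put $d=|\mu(x)-\delta|$. If $\mu(x)<\delta$, the long-run fraction of time with $h(t)\ge x$ is at most*
$$\exp\Big(-\min\Big\{\frac{d^2}{4s^2},\frac d{2c\bar R_I}\Big\}\Big).$$
*If $\mu(x)>\delta$, the same bound holds for the fraction of time with $h(t)\le x$.*

Under the scaling of Corollary 1, and for $x$ away from equilibrium, this bound is exponentially small in $n$.

## VI. Concluding remarks

A need-based rule on a large convex grid can be evaluated in two steps: compute how one vehicle behaves at a constant price, and then solve (3). The use of deadlines and battery levels changes only the objective of the OPF problem.

Our results concern delivered energy and prices. We have not treated the probability of an exactly full battery, or nonconvex capacity sets, which may arise when EVs discharge under AC power flow. Inequality (9) below holds for arbitrary arrival sequences, so it may also be useful for time-varying demand.

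## Appendix: Proofs

### A comparison lemma

**Lemma 1.** *Under a need-based rule, let $y$ respond to a bounded measurable price $q(\cdot)$ on $[0,T]$, where $T\le D$ and $y(0)=0$. Put $w=y-y^\theta$.*

*(a) We have $w(T)^-\le2c\,|\{q\ge\theta\}|$ and $w(T)^+\le2c\,|\{q\le\theta\}|$.*

*(b) If $|\{q=\theta\}|=0$, then*
$$\int_{\{q>\theta\}}w'\le-w(T)^-,\qquad\int_{\{q<\theta\}}w'\ge w(T)^+ .$$

*(c) For every $x\in\mathbb R$,*
$$\int_0^T(q-x)p\,da+\Delta_x\le\int_0^T\!\!\int_x^{q(a)}p^\theta(a)\,d\theta\,da, \tag{5}$$
*where $\Delta_x=\int_x^\infty(y^\theta(T)-y(T))^+d\theta+\int_{-\infty}^x(y(T)-y^\theta(T))^+d\theta$.*

*Proof.* Fix an age. Let $p_1,p_2$ be responses at energies $y_1\le y_2$ and prices $q_1<q_2$. We claim that $p_1\ge p_2$. Otherwise, the monotonicity of the limits makes both powers available in both states, and optimality gives
$$\int_{p_1}^{p_2}\big(b(a,y_1,r)-q_1\big)dr\le0\le\int_{p_1}^{p_2}\big(b(a,y_2,r)-q_2\big)dr .$$
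This is impossible, because the second integrand is strictly smaller than the first. Hence, almost everywhere,
$$w'\le0\ \text{ on }\{q>\theta,\ w\ge0\},\qquad w'\ge0\ \text{ on }\{q<\theta,\ w\le0\}. \tag{6}$$

Since $w(0)=0$, we have $\int_{\{w<0\}}w'=-w(T)^-$ and $\int_{\{w>0\}}w'=w(T)^+$. Together with (6) and $|w'|\le2c$, this proves (a).

For (b), the two parts of (6) give, in turn,
$$\int_{\{q>\theta\}}w'\le\int_{\{q>\theta,\,w<0\}}w'\le\int_{\{w<0\}}w'=-w(T)^- .$$
Subtracting this from $\int_0^Tw'=w(T)$ gives the second inequality.

Part (b) applies to all but countably many $\theta$. Integrate its first inequality over $\theta>x$ and its second over $\theta<x$, and subtract. This gives (c). ∎

By (a), $y^\theta$ is nonincreasing in $\theta$. For $\theta>1$ the response is $\underline c$. Any path that obeys the limits stays above this $y^\theta$, because $y<y^\theta$ implies $p\ge\underline c(a,y)\ge\underline c(a,y^\theta)$. The case $\theta<0$ is symmetric. So $e$ is constant on both outer intervals, and every feasible departure energy $Y$ lies in $[e(\infty),e(-\infty)]$.

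For such $Y$ and $T=D$, splitting the integrals at $0$ and $1$ gives
$$\Delta_x=\int_x^1e(\theta)\,d\theta-U(Y)+xY . \tag{7}$$
The same identity for $g_i$ shows that $G_i(\Lambda_i)-x\Lambda_i$ has maximum $\int_x^1g_i$ over $[g_i(\infty),g_i(-\infty)]$. The maximum is attained exactly on $[g_i(x+),g_i(x-)]$. The point $0$ is feasible in (3) and interior to $\mathcal C$, so Fenchel duality gives $V^*=\min\Psi$. It also gives
$$g_i(q_i+)\le\Lambda_i^*\le g_i(q_i-)\quad\text{for every minimizer }q. \tag{8}$$

### Proof of Proposition 1

Take $x=1$ and $T=D$ in (5). By (7), $\Delta_1=y(D)-U(y(D))$, and (4) follows. ∎

### Proof of Theorem 1

The parked population is contained in an $M/G/\infty$ system with finite mean service time. It therefore empties in finite time and regenerates whenever it does, with cycles of finite mean. The sum of the parking times in a cycle also has finite mean. Since $|Y_k|$, $|e_k|$ and $|U_k(Y_k)|$ are at most $cD_k$, we may start from empty and let $T\to\infty$ along regeneration times.

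Prices are locally bounded by (2). Sum (4) over all EVs and use $q\cdot\Lambda=\sigma(q)$. With $\hat\Psi_t$ formed from the EVs parked at time $t$, we get
$$\sum\nolimits_k^TU_k(Y_k)\ge\int_0^T\hat\Psi_t(q(t))\,dt\ge\int_0^T\inf_q\hat\Psi_t(q)\,dt. \tag{9}$$

We have $p^\theta\le0$ for $\theta>1$ and $p^\theta\ge0$ for $\theta<0$. Hence
$$\hat\Psi(q)\ge\sigma(q)-cN,\qquad\hat\Psi(0)\le cN. \tag{10}$$
The last integrand in (9) is thus bounded in absolute value by $cN(t)$, and it depends only on marks and ages. By the renewal-reward theorem, its time average tends to $V^*-\Gamma$. This proves the lower bound in (i).

Now take any feasible schedule and any $q$. Sum (7) with $x=q_{i(k)}$, and use $\sum_k^Tq_{i(k)}Y_k\le T\sigma(q)$. The law of large numbers for the admitted marks gives
$$0\le\frac1T\sum\nolimits_k^T\Delta_{k,q_{i(k)}}\le\Psi(q)-\frac1T\sum\nolimits_k^TU_k(Y_k)+o(1). \tag{11}$$
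Taking $q=q^*$ proves the upper bound in (i).

Finally, monotonicity of $e$ gives $\Delta_x\ge\eta\,\mathrm{dist}\big(Y,[e(x+\eta),e(x-\eta)]\big)$. Therefore
$$|Y-e(x)|\le\Delta_x/\eta+e(x-\eta)-e(x+\eta).$$
Summing, and applying (11) and (i), proves (ii). ∎

### Proof of Theorem 2

We begin with a moment bound. Put $\rho=\lambda_i\mathbb E_iD$. The derivative of $\log\mathbb Ez^{N_i}$ in $z>0$ is $\rho$ times the Erlang acceptance probability at load $\rho z$, which is nonincreasing in $z$. By concavity, $\log\mathbb Ez^{N_i}\le\bar N_i(z-1)$.

Let $S$ be a sum with one term for each parked EV. Suppose that, given the occupancies, the terms are independent, bounded in absolute value by $x_0$, and distributed as $X_i$ at station $i$. Then, for $|t|x_0\le1$,
$$\log\mathbb Ee^{t(S-\mathbb ES)}\le\sum_i\bar N_i\,\mathbb E\big(e^{tX_i}-1-tX_i\big)\le t^2\sum_i\bar N_i\,\mathbb EX_i^2 . \tag{12}$$
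Expanding the first inequality at $t=0$ also gives $\operatorname{Var}S\le\sum_i\bar N_i\mathbb EX_i^2$.

*Part (i).* The functions $\phi_k(x)=\int_0^xp_k^\theta(a_k)\,d\theta$ are $c$-Lipschitz. Put
$$A=\sum_k\phi_k(1),\qquad F(q)=\sum_k\phi_k(q_{i(k)}),$$
so that $\hat\Psi=\sigma+A-F$. Let $\mathcal Q=\{q:\sigma(q)\le2c\bar N\}$ and $Z=\sup_{\mathcal Q}(F-\mathbb EF)\ge0$.

On $\mathcal Q$ we have $\hat\Psi\ge V^*-(A-\mathbb EA)^--Z$. Outside $\mathcal Q$, (10) and $V^*\le c\bar N$ give $\hat\Psi\ge V^*-c(N-\bar N)$. By the variance bound,
$$\Gamma\le\mathbb E(A-\mathbb EA)^-+c\,\mathbb E(N-\bar N)^++\mathbb EZ\le c\sqrt{\bar N}+\mathbb EZ .$$

To bound $\mathbb EZ$ we use two standard facts [17], in which $\varepsilon_j$ are independent fair signs:

- For independent random functions $\psi_j$, $\ \mathbb E\sup\sum_j(\psi_j-\mathbb E\psi_j)\le2\,\mathbb E\sup\sum_j\varepsilon_j\psi_j$.
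- For fixed $L_j$-Lipschitz functions $\psi_j$ and a bounded set of vectors $x$, $\ \mathbb E\sup_x\sum_j\varepsilon_j\psi_j(x_j)\le\mathbb E\sup_x\sum_j\varepsilon_jL_jx_j$.

Write $F-\mathbb EF$ as the sum of $F-\mathbb E[F\mid N_1,\dots,N_I]$ and $\sum_i(N_i-\bar N_i)\bar\phi_i(q_i)$, where $\bar\phi_i$ is the mean of $\phi_k$ at station $i$. Apply both facts to the first part conditionally on the occupancies, and to the second part across stations. This gives
$$\mathbb EZ\le2\,\mathbb E\sup_{\mathcal Q}q\cdot\zeta^{(1)}+2\,\mathbb E\sup_{\mathcal Q}q\cdot\zeta^{(2)},$$
where $\zeta_i^{(1)}=c\sum_{k:i(k)=i}\varepsilon_k$ and $\zeta_i^{(2)}=c\,\varepsilon_i(N_i-\bar N_i)$.

The assumption on $\mathcal C$ implies $\sup_{\mathcal Q}q\cdot\zeta\le2c\bar N\max_l|\alpha_l\cdot\zeta|$. For either vector, (12) gives $\log\mathbb Ee^{t\alpha_l\cdot\zeta}\le t^2v$ when $|t|\le1/\epsilon$. Hence
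$$\mathbb E\max_l|\alpha_l\cdot\zeta|\le\inf_{0<t\le1/\epsilon}\Big(\frac{\log2m}t+tv\Big)\le2\sqrt{v\log2m}+\epsilon\log2m .$$
Combining these bounds proves (i).

*Part (ii).* Let $\Lambda_i^\theta=\sum_{k:i(k)=i}p_k^\theta(a_k)$. It has mean $g_i(\theta)$ and vanishes for $\theta>1$. Since $\sigma(q)=\infty$ unless $q\ge0$, and since $\sigma(q)\ge q\cdot\Lambda^*$, we have
$$\hat\Psi(q)\ge\sum_i\int_0^1\min\{\Lambda_i^*,\Lambda_i^\theta\}\,d\theta .$$

Put $d=|g_i(\theta)-\Lambda_i^*|$. For one choice of sign,
$$\min\{\Lambda_i^*,g_i(\theta)\}-\mathbb E\min\{\Lambda_i^*,\Lambda_i^\theta\}=\mathbb E\big(\pm(\Lambda_i^\theta-g_i(\theta))-d\big)^+ .$$
Use $x^+\le e^{tx-1}/t$ and (12) with $t=1/(c\sqrt{\bar N_i})$. The right side is then at most $e^{-td}/t$. Thus
$$\Gamma\le\sum_ic\sqrt{\bar N_i}\int_0^1e^{-\kappa\sqrt{\bar N_i}\,|\theta-q_i^*|}\,d\theta\le\frac{2cI}\kappa .\qquad∎$$

### Proof of Corollary 1

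The set $\mathcal C$ contains a cube around $0$. So Theorem 2(i) applies with $\epsilon$ and $v$ of order $1/n$, which proves (a).

The dual functions divided by $n$ converge to $\Psi$, uniformly on bounded subsets of $\{\sigma<\infty\}$. Their minimizers are bounded by (10). Hence $q^*$ is within $o(n)$ of the minimum in the $n$th system. Apply Theorem 1(ii), divide by $n$, and let $n\to\infty$ and then $\eta\to0$. This proves (b).

In (c), the demand curves of the $n$th system are exactly $ng_i$. By (8), monotonicity and the nonzero derivatives, Theorem 2(ii) applies for large $n$ with $\kappa$ independent of $n$. Now take $\eta=n^{-1/2}$ in Theorem 1(ii). ∎

### Proof of Theorem 3

The parked mass is bounded, so (2) gives $M=\operatorname{ess\,sup}_t\max_i|q_i(t)-q_i^*|<\infty$. Let $m_0$ be the total remaining parking time of the initial population.

Apply (5) with $x=q_i^*$ to every EV admitted in $[0,T]$, stopped at its departure or at time $T$. Drop $\Delta_x\ge0$ and integrate over these EVs. The initial population contributes at most $cMm_0$ to $\int(q-q^*)\cdot\Lambda\,dt$. Therefore
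$$\int_0^T(q-q^*)\cdot\Lambda\,dt\le cMm_0+\int_0^T\sum_i\gamma_i\,\mathbb E_i\int_0^{\min\{t,D\}}\!\!\int_{q_i^*}^{q_i(t)}p^\theta(a)\,d\theta\,da\,dt .$$

Replacing $\min\{t,D\}$ by $D$ changes the right side by at most $cM\sum_i\gamma_i\mathbb E_iD^2/2$. It turns the outer integrand into $\sum_i\int_{q_i^*}^{q_i(t)}g_i$. Since $q\cdot\Lambda=\sigma(q)$, rearranging bounds the integral in the theorem by
$$cM\Big(m_0+\tfrac12\sum_i\gamma_i\mathbb E_iD^2\Big).$$

The function $\Psi$ is lower semicontinuous, and its minimizers form a compact convex set. Let $[x_1,x_2]$ be the projection of this set on coordinate $i$. For each $\eta>0$, the times with $q_i(t)\notin(x_1-\eta,x_2+\eta)$ have finite measure. Their measure within $[s,s+D]$ therefore tends to zero as $s\to\infty$.

By Lemma 1(a), all limit points of the departure energy lie in $[e(x_2+),e(x_1-)]$. Continuity and (8) give $g_i(x_2+)=g_i(x_1-)$. So for almost every mark this interval is the single point $e(q_i^*)$. ∎

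### Proof of Theorem 4

Call a sequence of sets of times, one for each $n$, *negligible* if its upper long-run fraction tends to zero. Since $\mathbb EN^2=O(n^2)$, the Cauchy–Schwarz inequality shows that the mean time an EV spends in a negligible set tends to zero. We show that $\{|h-h^*|\ge\eta\}$ is negligible for each $\eta>0$.

*Low cutoffs.* For almost every $x\in(0,h^*)$, Lemma 1(b) gives
$$\int_{\{h<x\}}(\Lambda_i-\Lambda_i^x)\,dt\ge0\quad\text{for all }i,$$
over any number of complete cycles. The long-run average of $|\Lambda_i^x/n-g_i(x)|$ tends to zero by the variance bound. By convexity, the average of $\Lambda/n$ over $\{h<x\}$ lies in $\mathcal C$. If this set of times were not negligible, closedness and down-closedness would give $g(x)\in\mathcal C$, a contradiction.

*High cutoffs.* Let $x\le1$ be the infimum of the levels $x'\ge0$ for which $\{h>x'\}$ is negligible, and suppose that $x>h^*$. For rational numbers $\theta>x>\theta'>0$, define
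$$\tilde p(a)=c\,\mathbf 1\{y^\theta(a)<B,\ b(a,y^\theta(a))\ge\theta'\}\ \ge\ p^\theta(a).$$
The two sides differ only while the constant-price EV is waiting with $b(a,0)\in[\theta',\theta]$. Since $b(a,0)$ is strictly increasing in $a$, the mean length of this period tends to zero as $\theta,\theta'\to x$. Also $g(\theta)\le g(x)$. We can therefore choose $\theta,\theta'$ so that the vector $\tilde g$ with entries $\gamma_i\mathbb E_i\int_0^D\tilde p\,da$ is interior to $\mathcal C$.

Let $w=y-y^\theta$. When $h>\theta'$ and $w\ge0$, monotonicity gives $p\le\tilde p$. For the times with $w<0$, use $\int_{\{w<0\}}w'\le0$ and (6) to get
$$\int_{\{w<0\}}(p-\tilde p)^+\le\int_{\{w<0\}}(w')^+\le\int_{\{w<0\}}(w')^-\le c\,|\{h\ge\theta\}| .$$
The set $\{h\ge\theta\}$ is negligible. The station sums of $\tilde p/n$ concentrate at $\tilde g$ by the variance bound.

So on $\{h>\theta'\}$ we have $\Lambda/n\le\tilde g$, up to an error whose long-run average tends to zero. On that set, however, $\Lambda/n$ lies on the boundary of $\mathcal C$. The set must then be negligible, which contradicts the definition of $x$.

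Finally, Lemma 1(a) gives
$$|Y-e(h^*)|\le e(h^*-\eta)-e(h^*+\eta)+2c\,\big|\{a:|h-h^*|\ge\eta\}\big| .$$
Average over vehicles, let $n\to\infty$, and then let $\eta\to0$, using the continuity of $e$. ∎

### Proof of Proposition 2

Here $G(\Lambda)=\Lambda/2$ on $[0,2n(1+1/L)]$, so $\Lambda^*=n$.

Call an EV *warm* if it receives full power for almost all of its first $L$ time units. Only warm EVs draw power afterwards. Divide time into blocks of length $L$. Call a block *typical* if each of its subintervals of length $3/4$ contains more than $n$ arrivals. Blocks are independently typical, with probability tending to one.

Suppose that two warm EVs arrive in a typical block, at times $s$ and $s'\ge s+1$. Their preheating periods cover $[s,s'+L]$, and all preheating EVs receive equal power. So every EV that arrives between them is warm.

During $(s+L+3/4,\,s+L+1)$, more than $n$ warm EVs then bid $1$ and use the whole capacity. The EV that arrived at $s'$ is still preheating at these times, so it is not warm. This is a contradiction.

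The warm arrivals of a typical block thus lie in an interval of length $1$. After preheating, they draw power within an interval of length $2$, and so use at most $2n$ units of energy. For any other block the corresponding bound is $(L+1)n$. Preheating itself contributes an average load of at most $2n/L$. The law of large numbers completes the proof. ∎

### Proof of Proposition 3

Suppose that $\mu(x)<\delta$. For $0<x'<x$, put $X(t)=\sum_i\bar R_i\Lambda_i^{x'\bar R_i}(t)$, whose stationary mean is $\mu(x')$. Let $A=\{t\le T:h(t)>x'\}$, where $T$ is a regeneration time. The voltage constraint is tight on $A$.

For almost every $x'$, apply Lemma 1(b) with $\theta=x'\bar R_i$, multiply by $\bar R_i$, and sum over all EVs. This gives $\int_AX\,dt\ge\delta|A|$. By Jensen's inequality, for $r>0$,
$$\frac{|A|}T\le\frac1T\int_0^Te^{r(X(t)-\delta)}\,dt .$$

By (12), the limit of the right side is at most $\exp\big(r^2s^2-r(\delta-\mu(x'))\big)$ whenever $rc\bar R_I\le1$. Take $r=\min\{d/(2s^2),1/(c\bar R_I)\}$ and let $x'\uparrow x$.

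If $\mu(x)>\delta$, use $A=\{t\le T:h(t)<x'\}$ with $x'\downarrow x$. The second inequality of Lemma 1(b) gives $\int_AX\,dt\le\delta|A|$, and the same argument applies with $-r$. ∎
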